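# What the Bootstrapping Loss Certifies: Sharp Bounds for Predicted Transport Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal Neural Optimal Transport (UNOT) learns entropic dual potentials by comparing each prediction with the result of $k$ Sinkhorn iterations started from it. It is then evaluated on the transport cost of the predicted plan. The existing guarantee for this bootstrapping loss concerns the potentials, and its constant is exponential in $1/\epsilon$. We ask what the loss guarantees about the cost. For the ground cost $\|x-y\|^p$ on $[0,1]^d$ with $1\le p\le 2$, we show that the best constant in the bound
$$\text{cost error}\le\text{constant}\cdot\sqrt{\text{loss}}/\epsilon,$$
over all marginals, resolutions and predictions, has order $1+\epsilon^{1-d/p}/k$. The main ingredient is a stability theorem with a critical dimension: for the quadratic cost, the transport cost of the entropic plan is Lipschitz in the marginals in $\ell^1$, uniformly in $\epsilon$, if and only if $d\le2$. We prove it by counting components of sublevel sets of a difference of convex functions.

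## 1. Introduction

Entropic Optimal Transport (OT) is usually solved with the Sinkhorn algorithm (Cuturi, 2013), which can be shortened or replaced by a learned prediction of the dual potential (Amos et al., 2023). UNOT (Geuter et al., 2025) trains such a predictor without ground truth. If $\boldsymbol g$ is the prediction and $\tau_k\boldsymbol g$ is the result of $k$ Sinkhorn iterations started from it, the *bootstrapping loss* is
$$\mathrm L_2(\boldsymbol g,\tau_k\boldsymbol g)=\|\boldsymbol g-\tau_k\boldsymbol g\|_2^2 .$$

Proposition 5 of Geuter et al. shows that this loss controls the distance to the optimal potential. However, the constant grows with the resolution, and it is necessarily exponential in $1/\epsilon$. For the quadratic cost on the unit square and their parameters $\epsilon=0.01$, $k=5$, the error in the potential can exceed $\sqrt{\mathrm L_2}$ by a factor of $10^{85}$ (Section 4.1).

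The quantity that UNOT reports is a different one: the transport cost $\langle C,\Pi_{\boldsymbol g}\rangle$ of the predicted plan. We therefore ask for the smallest constant $\mathcal C(\epsilon,k)$ such that
$$\big|\langle C,\Pi_{\boldsymbol g}\rangle-\langle C,\Pi^\star\rangle\big|\le \mathcal C(\epsilon,k)\,\frac{\sqrt{\mathrm L_2(\boldsymbol g,\tau_k\boldsymbol g)}}{\epsilon}\tag{1}$$
for all discrete marginals and all $\boldsymbol g$, where $\Pi^\star$ is the optimal entropic plan. We divide by $\epsilon$ because potentials act through $\exp(\boldsymbol g/\epsilon)$. Table 1 gives the answer.

**Table 1.** Order of the best constant in (1). The first three rows are the settings in which UNOT was trained.

| Domain and ground cost | $\mathcal C(\epsilon,k)$ | Iterations needed for $\mathcal C\asymp1$ |
|---|---|---|
| square, squared Euclidean | $1$ | $1$ |
| square, Euclidean | $1+1/(k\epsilon)$ | $\epsilon^{-1}$ |
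| sphere, geodesic | $1+1/(k\epsilon)$ | $\epsilon^{-1}$ |
| $[0,1]^d$, squared Euclidean, $d\ge3$ | $1+\epsilon^{1-d/2}/k$ | $\epsilon^{1-d/2}$ |

**Contributions.** In this paper, we

- show that the bootstrapping loss controls the marginal violation of its target with a gain of $1/k$, for every cost matrix (Proposition 2);
- prove that the transport cost of the entropic plan is $O(1+\epsilon^{1-d/p})$-Lipschitz in a marginal, with no logarithmic loss in the critical case $d=p=2$ and no assumption on the measures (Theorem 3);
- deduce a resolution-independent certificate for predicted costs (Theorem 4), and an $O(1/(k\epsilon))$ rate for the cost along Sinkhorn iterations in the plane (Corollary 5);
- construct instances showing that Theorems 3 and 4 are sharp for all $\epsilon$ and $k$ (Theorem 7).

## 2. Background

**Notation.** Vectors of weights or potentials are bold, and $\|\cdot\|_1$ sums absolute entries, also for matrices. We set $\operatorname{osc}(\boldsymbol w)=\max_jw_j-\min_jw_j$ and $Q=[0,1]^d$. Throughout, $0<\epsilon\le1$. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and on the number $M$ of Section 2.3.

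### 2.1. Optimal Transport

Let $\boldsymbol\mu$ and $\boldsymbol\nu$ be positive probability vectors on points $x_1,\dots,x_m$ and $y_1,\dots,y_n$. Put $C_{ij}=c(x_i,y_j)$ and $K_{ij}=e^{-C_{ij}/\epsilon}$.

**Proposition 1** (Sinkhorn, 1967; Peyré & Cuturi, 2019). *Exactly one matrix $\Pi^\star=\operatorname{diag}(\boldsymbol u)K\operatorname{diag}(\boldsymbol v)$ with $\boldsymbol u,\boldsymbol v>0$ has marginals $\boldsymbol\mu,\boldsymbol\nu$. It solves the entropic OT problem, and $\boldsymbol g^\star=\epsilon\log\boldsymbol v$ is unique up to an additive constant.*

We write $\mathrm{TC}_\epsilon(\boldsymbol\mu,\boldsymbol\nu)=\langle C,\Pi^\star\rangle$ for the transport cost of this plan. It contains no entropy term, and is also known as the sharp Sinkhorn cost (Luise et al., 2018).

### 2.2. The Sinkhorn Algorithm and the Bootstrapping Loss

A prediction $\boldsymbol g\in\mathbb R^n$ defines conditional distributions, a plan and a column marginal:
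$$\pi_x(j)=\frac{e^{(g_j-c(x,y_j))/\epsilon}}{\sum_le^{(g_l-c(x,y_l))/\epsilon}},\qquad(\Pi_{\boldsymbol g})_{ij}=\mu_i\pi_{x_i}(j),\qquad\boldsymbol\nu_{\boldsymbol g}=\Pi_{\boldsymbol g}^\top1_m .$$
By Proposition 1, $\Pi_{\boldsymbol g}$ is the optimal plan between $\boldsymbol\mu$ and $\boldsymbol\nu_{\boldsymbol g}$. Rescaling its columns to have sums $\boldsymbol\nu$ gives the plan $\hat\Pi_{\boldsymbol g}$ after one full Sinkhorn iteration. On potentials, this iteration is
$$\tau\boldsymbol g=\boldsymbol g+\epsilon\log(\boldsymbol\nu/\boldsymbol\nu_{\boldsymbol g}).$$
As in UNOT, $\tau_k\boldsymbol g$ is the $k$-th iterate, shifted to have zero sum. Geuter et al. also consider the Hilbert loss $\mathrm L_H(\boldsymbol g,\boldsymbol g')=\operatorname{osc}(\boldsymbol g-\boldsymbol g')$ and note that $\mathrm L_H\le\sqrt{2\mathrm L_2}$.

### 2.3. Regular Costs

Let $1\le p\le2$ and $M\ge1$, and let $\mathcal Y$ be any set. A cost on $Q\times\mathcal Y$ is *$p$-regular* if it extends to $c:\mathbb R^d\times\mathcal Y\to[0,M]$ with
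$$|c(x+h,y)-c(x,y)|\le M\|h\|,\qquad|c(x+h,y)+c(x-h,y)-2c(x,y)|\le M\|h\|^p\tag{2}$$
for all $x,h,y$. The cost $\|x-y\|^p$ on $Q\times Q$ is $p$-regular. The geodesic distance on $S^2$, in polar coordinates, is $1$-regular with $d=2$ (Appendix A.2).

## 3. Certifying the Transport Cost

We pass from the loss to the marginal violation (Section 3.1), and from there to the cost (Section 3.2). All proofs are in Appendix B.

### 3.1. From the Loss to the Marginals

A small loss only says that the iteration ends close to where it began. The next result shows that it cannot have moved much in between, and that it has slowed down by a factor of $k$.

**Proposition 2.** *For every cost matrix, every $\boldsymbol g$ and every $k\ge1$,*
$$\|\boldsymbol\nu_{\boldsymbol g}-\boldsymbol\nu\|_1\le\frac{\mathrm L_H(\boldsymbol g,\tau_k\boldsymbol g)}{\epsilon},\qquad\|\boldsymbol\nu_{\tau_k\boldsymbol g}-\boldsymbol\nu\|_1\le\frac{\mathrm L_H(\boldsymbol g,\tau_k\boldsymbol g)}{k\epsilon}.$$

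### 3.2. From the Marginals to the Cost

The optimal *regularized objective*, with the KL penalty relative to $\boldsymbol\mu\otimes\boldsymbol\nu$, is Lipschitz in the marginals by duality. This argument does not apply to $\mathrm{TC}_\epsilon$, which is not the quantity being minimized. Its derivative involves the inverse of a matrix whose spectral gap can be exponentially small. Nevertheless, the following holds.

**Theorem 3.** *Let $c$ be $p$-regular. For all positive probability vectors $\boldsymbol\mu,\boldsymbol\nu,\boldsymbol\nu'$ on arbitrary points $x_i\in Q$ and $y_j\in\mathcal Y$,*
$$|\mathrm{TC}_\epsilon(\boldsymbol\mu,\boldsymbol\nu)-\mathrm{TC}_\epsilon(\boldsymbol\mu,\boldsymbol\nu')|\lesssim(1+\epsilon^{1-d/p})\,\|\boldsymbol\nu-\boldsymbol\nu'\|_1 .$$

For the quadratic cost on the square, the constant is absolute, and by symmetry both marginals may vary. Thus, for images, the gradient of $\mathrm{TC}_\epsilon$ in the pixel weights has bounded oscillation, whatever the regularization and the resolution.

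We outline the proof. Perturbing $\boldsymbol g$ in a direction $\boldsymbol w$ changes the plan by an electrical flow with voltages $w_j$. After subtracting potentials from $C$, each edge costs $\epsilon$ times a nonnegative slack. An edge with large slack has small conductance, so it carries a substantial current only across a large voltage drop. Such drops correspond to deep valleys of the function
$$x\mapsto\log\sum_{j,l}\pi_x(j)\pi_x(l)\,|w_j-w_l| .$$
Up to a bounded error, this function is a difference of convex functions. A curvature estimate then bounds the *total* depth of its valleys, over all scales at once.

### 3.3. The Certificate

**Theorem 4.** *Let $c$ be $p$-regular. For all $\boldsymbol\mu,\boldsymbol\nu,\boldsymbol g$ and $k\ge1$,*
$$\big|\langle C,\Pi_{\boldsymbol g}\rangle-\mathrm{TC}_\epsilon(\boldsymbol\mu,\boldsymbol\nu)\big|\lesssim\Big(1+\frac{\epsilon^{1-d/p}}k\Big)\frac{\mathrm L_H(\boldsymbol g,\tau_k\boldsymbol g)}\epsilon .$$
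*The same holds with $\hat\Pi_{\boldsymbol g}$ in place of $\Pi_{\boldsymbol g}$, and with $\sqrt{\mathrm L_2}$ in place of $\mathrm L_H$.*

No property of the predictor is used, so the bound also applies to inputs far from the training distribution. When the prediction serves as an initialization, we obtain a rate.

**Corollary 5.** *Under the same assumptions,*
$$\big|\langle C,\Pi_{\tau_k\boldsymbol g}\rangle-\mathrm{TC}_\epsilon(\boldsymbol\mu,\boldsymbol\nu)\big|\lesssim(1+\epsilon^{1-d/p})\,\frac{\mathrm L_H(\boldsymbol g,\boldsymbol g^\star)}{k\epsilon}.$$
*In particular, for the quadratic cost on the square and any $\boldsymbol g$, the cost error of $\Pi_{\tau_{k+1}\boldsymbol g}$ is $O(1/(k\epsilon))$.*

## 4. Worst-Case Instances

### 4.1. Potentials

The exponential constant for potentials already appears on two points.

**Proposition 6.** *Let both marginals be uniform on the same two points, with cost $0$ on the diagonal and $\Delta>0$ off it. Then, for $\boldsymbol g=t(1,-1)$ and $\boldsymbol g^\star=0$,*
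$$\lim_{t\to0}\frac{\|\boldsymbol g-\boldsymbol g^\star\|_2}{\|\boldsymbol g-\tau_k\boldsymbol g\|_2}=\frac1{1-\tanh^{2k}(\Delta/2\epsilon)}\ge\frac{e^{\Delta/\epsilon}}{4k}.$$

Opposite corners of the square have $\Delta=2$, which gives the figure in the introduction.

### 4.2. Transport Costs

For the cost, the hard instances place the measures along a winding path with about $\epsilon^{-d/p}$ steps. A surplus of mass at one end is passed along the whole path, and every step changes the cost by about $\epsilon$ per unit of mass. The path must fill a constant fraction of the domain without creating shortcuts. We use a discrete version of the curve of Osgood (1903).

**Theorem 7.** *Let $c(x,y)=\|x-y\|^p$ on $Q$ with $1\le p\le2$, or let $c$ be the geodesic distance on $S^2$ (with $d=2$, $p=1$). Then, for all $0<\epsilon\le1$ and $k\ge1$,*
$$\mathcal C(\epsilon,k)\asymp1+\frac{\epsilon^{1-d/p}}k .$$
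*Moreover, the best constant in Theorem 3 has order $1+\epsilon^{1-d/p}$.*

The lower bounds persist for positive measures on a sufficiently fine grid (Remark B.5).

## 5. Related Work

**Certificates for Sinkhorn.** Residual bounds in Hilbert's projective metric go back to Franklin & Lorenz (1989). They underlie Proposition 5 of Geuter et al. (2025), which is the closest result to ours, and the recent certificate of He et al. (2026, Proposition H.10). Their constants involve the Birkhoff coefficient of $K$ and are exponential in $1/\epsilon$. Altschuler et al. (2017) and Chin & Schiffer (2026) instead compare with the unregularized optimum. In the bound of Altschuler et al., a term of order $\epsilon\log n$ remains when the marginal violation vanishes.

**Stability of Entropic OT.** Luise et al. (2018) prove that $\mathrm{TC}_\epsilon$ is smooth and compute its gradient. Deligiannidis et al. (2024) obtain Lipschitz stability of plans in $W_1$, with exponential constants. Eckstein & Nutz (2022), Ghosal & Nutz (2022) and Chiarini et al. (2024) obtain stability estimates with polynomial constants. For perturbations of the weights, these bound the change of the cost by a square root, or a smaller power, of the perturbation. Theorem 3 is linear and has the optimal dependence on $\epsilon$.

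**Convergence Rates.** Dvurechensky et al. (2018) and Ghosal & Nutz (2022) prove $O(1/k)$ rates for the marginal violation. Proposition 2 adapts their descent recursion, replacing the unknown distance to the optimum by the observed loss. For the cost, the entropy bound of Ghosal & Nutz and Pinsker's inequality give the rate $k^{-1/2}$. Corollary 5 improves this to $k^{-1}$ with polynomial constants. Chizat et al. (2025) prove geometric rates with polynomial constants, under density assumptions that we do not make.

**Sublevel Sets and Flows.** Bounds on the integrated number of components of level sets of a function of two variables originate with Kronrod (1950); see also Polterovich & Sodin (2007) and Cohen-Steiner et al. (2010). Lemma B.3 is a variant for differences of convex functions. It uses the parametrization of Minty (1962), which Carlier et al. (2023) applied to entropic OT. The sum in Lemma B.2 is that of Shtarkov (1987). Lemma B.1 is the standard level-cut argument for electrical flows (see Kelner & Maymounkov, 2011).

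## 6. Discussion

The bootstrapping loss is a poor worst-case certificate for potentials and a much better one for transport costs. For the quadratic cost in the plane, a single bootstrapping iteration already gives the optimal order. For the other two UNOT costs, and in higher dimensions, the constant improves like $1/k$ until $k$ is of order $\epsilon^{1-d/p}$.

We have not optimized the absolute constants, and we report no experiments. The lower bounds use predictions close to the optimum and specially designed marginals, so typical images may behave better. Our results also do not say whether training reaches a small loss. The sharp nonlinear relation between loss and cost error for $d>p$ remains open.

---

Appendix A collects derivatives and checks the regularity of the example costs. Appendix B proves the results of the main text. Appendix C constructs the path used in the lower bound.

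## A. Background

### A.1. Derivatives

For $\boldsymbol w\in\mathbb R^n$, put $\bar w(x)=\sum_j\pi_x(j)w_j$. Along $\boldsymbol g+t\epsilon\boldsymbol w$, the derivatives of the plan and of its column marginal at $t=0$ are
$$J_{ij}=\mu_i\pi_{x_i}(j)\big(w_j-\bar w(x_i)\big),\qquad\boldsymbol\sigma=J^\top1_m .\tag{3}$$
The rows of $J$ sum to zero. Writing $\operatorname{Cov}_i$ for covariance under $\pi_{x_i}$, we define
$$D(\boldsymbol w):=\langle C,J\rangle=\sum_i\mu_i\operatorname{Cov}_i(\boldsymbol w,C_{i\cdot}),\qquad\mathcal E(\boldsymbol w,\boldsymbol w'):=\langle\boldsymbol\sigma,\boldsymbol w'\rangle=\sum_i\mu_i\operatorname{Cov}_i(\boldsymbol w,\boldsymbol w').$$
The form $\mathcal E$ is positive definite modulo constants. By Proposition 1 and the inverse function theorem, $\boldsymbol g\mapsto\boldsymbol\nu_{\boldsymbol g}$ is therefore a diffeomorphism from $\mathbb R^n/\mathbb R1_n$ onto the open simplex.

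At $\boldsymbol g^\star$, the Jacobian $P$ of $\tau$ satisfies
$$\langle(I-P)\boldsymbol w,\boldsymbol w'\rangle_{\boldsymbol\nu}=\mathcal E(\boldsymbol w,\boldsymbol w'),$$
where $\langle\cdot,\cdot\rangle_{\boldsymbol\nu}$ is the $\boldsymbol\nu$-weighted inner product. Hence $P$ is self-adjoint, $P1_n=1_n$, and $\langle P\boldsymbol w,\boldsymbol w\rangle_{\boldsymbol\nu}=\sum_i\mu_i\bar w(x_i)^2$. On vectors of $\boldsymbol\nu$-mean zero, its spectrum lies in $[0,1)$.

### A.2. Examples of Regular Costs

For $1\le p\le2$, we have $0\le\|x+h\|^p+\|x-h\|^p-2\|x\|^p\le2\|h\|^p$. Multiplying $\|x-y\|^p$ by a smooth, compactly supported cutoff in $x$ that equals $1$ on $Q$ gives an extension satisfying (2), with $M$ depending only on $d$.

For $p=1$, the second condition in (2) follows from the first after doubling $M$. Polar coordinates give a Lipschitz map $\mathbb R^2\to S^2$ that sends $[0,1]^2$ onto the sphere. This covers the geodesic distance.

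## B. Proofs

### B.1. Proof of Proposition 2

Let $\boldsymbol g^l=\tau^l\boldsymbol g$, $a_l=\|\boldsymbol\nu_{\boldsymbol g^l}-\boldsymbol\nu\|_1$ and $\delta=\operatorname{osc}(\boldsymbol g-\boldsymbol g^k)/\epsilon$. Let $\hat{\boldsymbol\mu}^l$ be the row marginal of $\hat\Pi_{\boldsymbol g^l}$. Taking marginals does not increase $\ell^1$ distances, so
$$a_l=\|\Pi_{\boldsymbol g^l}-\hat\Pi_{\boldsymbol g^l}\|_1\ge\|\hat{\boldsymbol\mu}^l-\boldsymbol\mu\|_1=\|\hat\Pi_{\boldsymbol g^l}-\Pi_{\boldsymbol g^{l+1}}\|_1\ge a_{l+1}.$$
The function
$$F(\boldsymbol g)=\sum_i\mu_i\log\sum_je^{(g_j-C_{ij})/\epsilon}-\langle\boldsymbol\nu,\boldsymbol g\rangle/\epsilon$$
is convex, with gradient $(\boldsymbol\nu_{\boldsymbol g}-\boldsymbol\nu)/\epsilon$. Direct substitution and Pinsker's inequality give
$$F(\boldsymbol g^l)-F(\boldsymbol g^{l+1})=\mathrm{KL}(\boldsymbol\nu\|\boldsymbol\nu_{\boldsymbol g^l})+\mathrm{KL}(\boldsymbol\mu\|\hat{\boldsymbol\mu}^l)\ge\tfrac12(a_l^2+a_{l+1}^2).$$

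The map $\tau$ preserves order and commutes with adding constants, so it is nonexpansive for $\operatorname{osc}$. Thus $\operatorname{osc}(\boldsymbol g^l-\boldsymbol g^{l+k})\le\epsilon\delta$ for every $l$. By convexity, $F(\boldsymbol g^l)-F(\boldsymbol g^{l+k})\le a_l\delta/2$. It follows that
$$G_l:=\sum_{j=l}^{k-1}(a_j^2+a_{j+1}^2)\le a_l\delta,\qquad0\le l\le k.\tag{4}$$
Taking $l=0$ gives $a_0\le\delta$.

For the second claim, assume $a_k>0$ and set $U_l=G_l/(2a_l^2)-\delta/a_l$. For $l<k$, write $a=a_l$, $b=a_{l+1}$ and $G=G_{l+1}$. Then
$$U_l-U_{l+1}=1+\Big(\frac1b-\frac1a\Big)\Big[\delta-\frac12\Big(\frac{G+b^2}a+\frac{G+b^2}b\Big)\Big].$$
By (4), the two inner fractions are at most $\delta-a$ and $\delta+b$. Since $a\ge b$, we get $U_l-U_{l+1}\ge1$. Finally, $U_0\le0$ and $U_k=-\delta/a_k$, so $\delta/a_k\ge k$. ∎

### B.2. Proof of Theorem 3

Join $\boldsymbol\nu$ to $\boldsymbol\nu'$ by a segment and use Appendix A.1. It then suffices to prove, for all $\boldsymbol g$ and all nonconstant $\boldsymbol w$, that the flow (3) satisfies
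$$|\langle C,J\rangle|\lesssim(1+\epsilon^{1-d/p})\|\boldsymbol\sigma\|_1.\tag{5}$$
Fix $\boldsymbol g$ and $\boldsymbol w$. Let $I_{ij}$ be the closed interval with endpoints $\bar w(x_i)$ and $w_j$.

**Lemma B.1.** *Every finite measure $\Lambda$ on $\mathbb R$ satisfies $\sum_{i,j}|J_{ij}|\,\Lambda(I_{ij})\le\Lambda(\mathbb R)\|\boldsymbol\sigma\|_1$.*

*Proof.* Put $\Psi(t)=\int\operatorname{sgn}(t-t')\,\Lambda(\mathrm dt')$. Then $|\Psi|\le\Lambda(\mathbb R)$, and $\Psi(b)-\Psi(a)\ge\Lambda([a,b])$ for $a<b$. Since $J_{ij}$ has the sign of $w_j-\bar w(x_i)$ and its rows sum to zero, the left side is at most
$$\sum_{i,j}J_{ij}\big(\Psi(w_j)-\Psi(\bar w(x_i))\big)=\sum_j\sigma_j\Psi(w_j).\qquad∎$$

We next smooth the cost at the scale $r=\epsilon^{1/p}$. Let $\varrho_r$ be a standard even mollifier supported in the ball of radius $r$, and let $\tilde c(\cdot,y)=c(\cdot,y)*\varrho_r$. Both $\varrho_r$ and $\nabla^2\varrho_r$ are even, and the latter has integral zero. Therefore (2) gives
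$$|\tilde c-c|\le M\epsilon/2,\qquad\|\nabla\tilde c\|\le M,\qquad\|\nabla^2\tilde c\|\lesssim\epsilon/r^2 .$$
For a suitable constant $A_0\lesssim1$, the functions
$$q_j(x)=\frac{g_j-\tilde c(x,y_j)}\epsilon+A_0\frac{\|x\|^2}{r^2},\qquad\phi=\log\sum_je^{q_j}$$
are smooth and convex. As $r^2\le\epsilon$, their gradients are $O(r^{-2})$ for $\|x\|\lesssim1$. The probabilities $\tilde\pi_x(j)=e^{q_j(x)-\phi(x)}$ are within a factor $e^M$ of $\pi_x(j)$.

**Lemma B.2.** *If $B$ is a compact subset of a centered ball of radius $O(1)$, then $\sum_j\max_{x\in B}\pi_x(j)\lesssim r^{-d}$.*

*Proof.* It suffices to treat $\tilde\pi$. Let $\xi_j$ maximize $q_j-\phi$ on $B$. Put $\zeta_j=\nabla q_j(\xi_j)$ and $z_j=\xi_j/r+r\zeta_j$, so that $\|z_j\|\lesssim1/r$. Convexity and the maximality of $\xi_l$ give
$$q_j(\xi_l)-q_j(\xi_j)\ge\langle\zeta_j,\xi_l-\xi_j\rangle,\qquad\phi(\xi_j)-\phi(\xi_l)\ge q_l(\xi_j)-q_l(\xi_l)\ge\langle\zeta_l,\xi_j-\xi_l\rangle.$$
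Adding these, and using $\langle a,b\rangle\le\|a+b\|^2/4$, we obtain
$$\log\frac{\tilde\pi_{\xi_l}(j)}{\tilde\pi_{\xi_j}(j)}\ge-\langle\zeta_j-\zeta_l,\xi_j-\xi_l\rangle\ge-\tfrac14\|z_j-z_l\|^2 .$$
Split the indices into $O(r^{-d})$ groups within which $\|z_j-z_l\|\le1$. Fixing one $l$ in a group shows that this group contributes at most $e^{1/4}\sum_j\tilde\pi_{\xi_l}(j)=e^{1/4}$. ∎

For a function $\chi$ on $\mathbb R^d$, let $\beta_\chi(t)$ be the number of connected components of $\{\chi<t+1\}$ that meet $\{\chi<t\}$.

**Lemma B.3.** *Let $d\ge2$ and $\chi=\phi_1-\phi_2$, where $\phi_1,\phi_2$ are smooth and convex on $\mathbb R^d$. Suppose that $\|x\|+\|\nabla\phi_1\|+\|\nabla\phi_2\|\le R$ on $B=\{\chi\le t^*+1\}$. Then*
$$\int_{-\infty}^{t^*}\beta_\chi(t)\,\mathrm dt\lesssim R^d .$$

*Proof.* The map $Z=\mathrm{id}+\nabla\phi_1+\nabla\phi_2$ is a diffeomorphism of $\mathbb R^d$, with Jacobian $H\succeq I$. The measure $\omega=\det H\,\mathrm dx$ satisfies $\omega(B)=|Z(B)|\lesssim R^d$.

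Suppose $\|Z(x')-Z(x)\|\le1/2$. Then $\|x'-x\|\le1/2$. The first-order Taylor remainders of $\phi_1$ and $\phi_2$ at $x$ are nonnegative, and their sum is at most
$$\big\langle\nabla(\phi_1+\phi_2)(x')-\nabla(\phi_1+\phi_2)(x),\,x'-x\big\rangle\le\tfrac14\|Z(x')-Z(x)\|^2 .$$
Hence
$$|\chi(x')-\chi(x)|\le\tfrac12\|\nabla\chi(x)\|+\tfrac1{16}.\tag{6}$$

Fix $t\le t^*$ and a component $U$ counted by $\beta_\chi(t)$. The set $U\cap\{\chi\le t\}$ is compact and nonempty. Put $\Sigma=U\cap\{\chi=t\}$. There are two cases.

*Case 1: $\|\nabla\chi(x)\|\le1$ for some $x\in\Sigma$.* The preimage under $Z$ of the ball of radius $1/2$ around $Z(x)$ is connected. By (6), it lies in $\{|\chi-t|<1\}$, and therefore in $U$. Thus $\omega(U\cap\{|\chi-t|<1\})\gtrsim1$.

*Case 2: $\|\nabla\chi\|>1$ on $\Sigma$.* Then $\Sigma$ is a compact smooth hypersurface. Maximizing linear functions over $U\cap\{\chi\le t\}$ shows that its Gauss map $\nabla\chi/\|\nabla\chi\|$ is onto $S^{d-1}$. The Jacobian of this map is $|\det(\nabla^2\chi)_T|/\|\nabla\chi\|^{d-1}$, where $T$ denotes restriction to the tangent space. Since $-H\preceq\nabla^2\chi\preceq H$ and $H\succeq I$,
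$$|\det(\nabla^2\chi)_T|\le\det H_T\le\det H .$$
The area formula and $d\ge2$ now give
$$|S^{d-1}|\le\int_\Sigma\frac{\det H}{\|\nabla\chi\|^{d-1}}\le\int_\Sigma\frac{\det H}{\|\nabla\chi\|}.$$

Summing over the components, we get
$$\beta_\chi(t)\lesssim\omega(\{|\chi-t|<1\})+\int_{\{\chi=t,\ \|\nabla\chi\|>1\}}\frac{\det H}{\|\nabla\chi\|}.$$
By Fubini's theorem and the coarea formula, the integral of the right side over $t\le t^*$ is at most $3\omega(B)$. ∎

The next lemma turns this count into a measure on the voltage axis. Define
$$\gamma(x)=\sum_{j,l}\pi_x(j)\pi_x(l)|w_j-w_l|>0,\qquad W=\bar w(Q).$$
The set $W$ is a compact interval. Jensen's inequality and the triangle inequality give
$$\tfrac12\gamma(x)\le\sum_j\pi_x(j)|w_j-\bar w(x)|\le\gamma(x).\tag{7}$$

**Lemma B.4.** *There are a function $\Gamma\asymp\gamma$ on $Q$ and a measure $\Lambda_0$ with $\Lambda_0(\mathbb R)\lesssim\epsilon^{-1}+r^{-d}$ such that the following holds. For all $x\in Q$ and $t\in W$, the interval between $\bar w(x)$ and $t$ has $\Lambda_0$-measure at least*
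$$\log\Big(1+\frac{|t-\bar w(x)|}{5\Gamma(x)}\Big).$$

*Proof.* **Step 1: a difference of convex functions.** Let $\kappa$ be the mollification at scale $1$ of $5M(\|x\|-2\sqrt d)_+$. It is smooth, convex, nonnegative and $5M$-Lipschitz, and it vanishes on $Q$. Set
$$\chi=\Big(\log\sum_{j,l}|w_j-w_l|e^{q_j+q_l}+\frac\kappa\epsilon+2M\Big)-2\phi,\qquad\Gamma=e^\chi .$$
Then $\Gamma\ge\gamma$ everywhere, and $\Gamma\le e^{4M}\gamma$ on $Q$.

Put $t^*=\max_Q\chi$ and $B=\{\chi\le t^*+1\}\supset Q$. The function $\chi-\kappa/\epsilon$ is $4M/\epsilon$-Lipschitz, while $\kappa\ge5M\|x\|-O(1)$. Consequently, $B$ is compact and lies in a centered ball of radius $O(1)$, and $\min\chi\ge t^*-O(1/\epsilon)$. We claim that
$$\int_{-\infty}^{t^*}\beta_\chi(t)\,\mathrm dt\lesssim\epsilon^{-1}+r^{-d}.\tag{8}$$
For $d\ge2$, apply Lemma B.3 to $\xi\mapsto\chi(r\xi)$, with $R\lesssim1/r$. For $d=1$, we have $\beta_\chi(t)\le\#\{\chi=t\}$, so the integral is at most $\int_B|\chi'|\lesssim1/\epsilon$.

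**Step 2: a greedy selection.** To each $x\in B$ attach the open interval with center $\bar w(x)$ and radius $2\Gamma(x)$. By (7) and Markov's inequality, the indices $j$ with $w_j$ in this interval have $\pi_x$-probability at least $1/2$.

Repeatedly select a point of $B$ that minimizes $\Gamma$ among the points whose interval is disjoint from all intervals selected so far. The candidates form a compact set, so the minimum exists unless no candidate is left. By disjointness and Lemma B.2, the process stops after $N\lesssim r^{-d}$ selections.

Label the selected points $\xi_1,\dots,\xi_N$ so that $t_a=\bar w(\xi_a)$ increases with $a$, and write $\Gamma_a=\Gamma(\xi_a)$. The interval of any $x\in B$ meets a selected one, and $x$ was still a candidate when the first of these was chosen. Hence, for every $x\in B$, there is an $a$ with
$$\Gamma_a\le\Gamma(x),\qquad|\bar w(x)-t_a|<4\Gamma(x).\tag{9}$$
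Define
$$\rho(t)=\min_a\big(\Gamma_a+|t-t_a|\big),\qquad\Lambda_0(\mathrm dt)=\mathbf 1_W(t)\,\frac{\mathrm dt}{\rho(t)}.$$
By (9), $\rho(t)\le5\Gamma(x)+|t-\bar w(x)|$. Integrating gives the asserted lower bound.

**Step 3: the total mass.** Put $\Delta_a=t_{a+1}-t_a\ge2\Gamma_a+2\Gamma_{a+1}$. This separation implies that the minimum defining $\rho(t)$ is attained at the nearest $t_a$ to the left or to the right of $t$.

The points $t_a$ divide $W$ into full gaps $[t_a,t_{a+1}]$, indexed by a set $\mathcal A$, and at most two other pieces. Since $0\le c\le M$, we have $\pi_{x'}\le e^{2M/\epsilon}\pi_x$ for all $x,x'$. By (7), the length of $W$ is therefore at most $e^{t^*+2M/\epsilon}$. So each of the two other pieces has mass at most
$$2\log\big(1+|W|e^{-\min\chi}\big)\lesssim1/\epsilon .$$

For $a\in\mathcal A$, put $b_a=\log(\Delta_a/8)-1$. The corresponding gap has mass at most
$$\log\Big(1+\frac{\Delta_a}{\Gamma_a}\Big)+\log\Big(1+\frac{\Delta_a}{\Gamma_{a+1}}\Big)\le8+\big(b_a-\chi(\xi_a)\big)_++\big(b_a-\chi(\xi_{a+1})\big)_+ .$$
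If $x\in B$ and $\bar w(x)$ is the midpoint of this gap, then (9) gives $\chi(x)>b_a+1$. Such an $x$ exists in $Q$, so $b_a<t^*$.

Now fix $t\le t^*$. We claim that the points $\xi_a$ with $a\in\mathcal A$ and $\chi(\xi_a)<t\le b_a$ lie in distinct components of $\{\chi<t+1\}$. Indeed, suppose a path in this set joins $\xi_a$ to $\xi_{a'}$, with $a<a'$. The path lies in $B$, and $\bar w$ takes the midpoint value of gap $a$ somewhere along it. At that point $\chi>b_a+1\ge t+1$, a contradiction. Integrating over $t$ yields
$$\sum_{a\in\mathcal A}\big(b_a-\chi(\xi_a)\big)_+\le\int_{-\infty}^{t^*}\beta_\chi(t)\,\mathrm dt .$$
The same argument, using gap $a'$, bounds the sum with $\xi_{a+1}$ in place of $\xi_a$. Together with (8) and $N\lesssim r^{-d}$, this proves the lemma. ∎

*Proof of (5).* Write $\pi_{x_i}(j)=e^{(f_i+g_j-C_{ij})/\epsilon}$, and note that $\operatorname{osc}(\boldsymbol f)\le M$. Define
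$$\lambda_j=\max_i\pi_{x_i}(j),\qquad s_{ij}=\log\frac{\lambda_j}{\pi_{x_i}(j)},\qquad\hat g_j=\min_i(C_{ij}-f_i).$$
Then $C_{ij}=f_i+\hat g_j+\epsilon s_{ij}$, with $\operatorname{osc}(\hat{\boldsymbol g})\le M$ and $0\le s_{ij}\le2M/\epsilon$. Since the rows of $J$ sum to zero,
$$|\langle C,J\rangle|\le\frac M2\|\boldsymbol\sigma\|_1+\epsilon\sum_{i,j}s_{ij}|J_{ij}|.\tag{10}$$
Introduce the measures
$$\Lambda_1=\sum_j\lambda_j\delta_{w_j},\qquad\Lambda_2=\frac{2M}\epsilon(\delta_{\min W}+\delta_{\max W}),\qquad\Lambda=\Lambda_0+\Lambda_1+\Lambda_2 .$$
By Lemmas B.2 and B.4, $\Lambda(\mathbb R)\lesssim\epsilon^{-1}+\epsilon^{-d/p}$.

Fix $i$, and put $\theta=5\Gamma(x_i)$, $z_j=|w_j-\bar w(x_i)|/\theta$ and $\ell_j=\Lambda_1(I_{ij})$. Thus $|J_{ij}|=\mu_i\theta\,\pi_{x_i}(j)z_j$. We distinguish two kinds of indices $j$.

- If $w_j\notin W$, then $I_{ij}$ contains an endpoint of $W$, so $s_{ij}\le\Lambda_2(I_{ij})$.
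- If $w_j\in W$, we use Young's inequality $z\alpha\le z\log(1+z)+e^\alpha$, valid for $z\ge0$ and $\alpha\in\mathbb R$, with $\alpha=s_{ij}-\ell_j$. Together with Lemma B.4, it gives
$$\pi_{x_i}(j)z_js_{ij}\le\pi_{x_i}(j)z_j\,(\Lambda_0+\Lambda_1)(I_{ij})+\lambda_je^{-\ell_j}.$$

On each side of $\bar w(x_i)$, order the $w_j$ by distance from it. Then $\ell_j$ is at least the partial sum of the $\lambda$'s up to and including $j$. Comparison with $\int_0^\infty e^{-t}\,\mathrm dt$ shows that $\sum_j\lambda_je^{-\ell_j}\le2$. Hence
$$\sum_js_{ij}|J_{ij}|\le\sum_j|J_{ij}|\Lambda(I_{ij})+2\mu_i\theta .$$

It remains to absorb the last term. By (7), $\sum_j\pi_{x_i}(j)z_j\ge c_0$ for a constant $c_0\gtrsim1$. The indices with $z_j\ge c_0/2$ contribute at least $c_0/2$ to this sum, and each of them satisfies $(\Lambda_0+\Lambda_2)(I_{ij})\gtrsim1$. Therefore $\mu_i\theta\lesssim\sum_j|J_{ij}|\Lambda(I_{ij})$.

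Summing over $i$ and applying Lemma B.1, we obtain
$$\sum_{i,j}s_{ij}|J_{ij}|\lesssim(\epsilon^{-1}+\epsilon^{-d/p})\|\boldsymbol\sigma\|_1 .$$
With (10), this proves (5) and Theorem 3. ∎

### B.3. Proofs of Theorem 4 and Corollary 5

Let $\delta=\mathrm L_H(\boldsymbol g,\tau_k\boldsymbol g)/\epsilon$. From the covariance formula, $|D(\boldsymbol w)|\le M\operatorname{osc}(\boldsymbol w)/4$ at every potential. Integrating along the segment from $\boldsymbol g$ to $\tau_k\boldsymbol g$ gives
$$|\langle C,\Pi_{\boldsymbol g}-\Pi_{\tau_k\boldsymbol g}\rangle|\le M\delta/4 .$$
Since $\langle C,\Pi_{\tau_k\boldsymbol g}\rangle=\mathrm{TC}_\epsilon(\boldsymbol\mu,\boldsymbol\nu_{\tau_k\boldsymbol g})$, Theorem 3 and Proposition 2 give
$$|\langle C,\Pi_{\tau_k\boldsymbol g}\rangle-\mathrm{TC}_\epsilon(\boldsymbol\mu,\boldsymbol\nu)|\lesssim(1+\epsilon^{1-d/p})\,\delta/k.\tag{11}$$
Adding the two bounds proves Theorem 4 for $\Pi_{\boldsymbol g}$. The variants follow from $\|\hat\Pi_{\boldsymbol g}-\Pi_{\boldsymbol g}\|_1=\|\boldsymbol\nu_{\boldsymbol g}-\boldsymbol\nu\|_1\le\delta$ and $\mathrm L_H\le\sqrt{2\mathrm L_2}$.

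Nonexpansiveness gives $\epsilon\delta\le2\mathrm L_H(\boldsymbol g,\boldsymbol g^\star)$, so (11) implies the first part of Corollary 5. For every $\boldsymbol g$, the vector $\tau\boldsymbol g-\epsilon\log\boldsymbol\nu$ has the form $-\epsilon\log(K^\top\boldsymbol u)$, and thus has oscillation at most $M$. Hence $\mathrm L_H(\tau\boldsymbol g,\boldsymbol g^\star)\le2M$, which gives the second part. ∎

### B.4. Proof of Proposition 6

Put $\vartheta=\tanh(\Delta/2\epsilon)$. For $\boldsymbol w=(1,-1)$, we have $\bar w(x_i)=\vartheta w_i$ and $P\boldsymbol w=\vartheta^2\boldsymbol w$. Thus $\tau_k\boldsymbol g=\vartheta^{2k}\boldsymbol g+o(t)$. Finally, $1-\vartheta^{2k}\le2k(1-\vartheta)\le4ke^{-\Delta/\epsilon}$. ∎

### B.5. Proof of Theorem 7

The upper bounds are Theorems 3 and 4.

**The constant term.** Let $\boldsymbol\mu$ be a point mass at $x$. Let $\boldsymbol\nu$ be uniform on $x$ and on a point at distance $1$ from it. Then $\tau_k\boldsymbol g$ is optimal for every $\boldsymbol g$. Take $\boldsymbol g=\boldsymbol g^\star+t\epsilon(-1,1)$, with $\boldsymbol g^\star$ centered. We get $\sqrt{\mathrm L_2}=\sqrt2\,t\epsilon$, while the cost error and the marginal violation are $\frac12\tanh t$ and $\tanh t$. So both best constants are $\gtrsim1$. From now on we may assume that $\epsilon$ is smaller than a constant depending on $d$.

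**The instance.** Denote the domain by $\mathcal X$ and its metric by $\operatorname{dist}$. Choose $\alpha\gtrsim1$ and a chart $\Xi:[0,\alpha]^d\to\mathcal X$ with
$$\|\xi-\xi'\|\le\operatorname{dist}(\Xi\xi,\Xi\xi')\le\tfrac32\|\xi-\xi'\| .$$
Let $A>1$ be a large constant depending only on $d$, and let $h=(A\epsilon)^{1/p}$. Lemma C.1 provides a self-avoiding lattice path $z_0,\dots,z_N$ with $hz_j\in[0,\alpha]^d$ and
$$N\gtrsim h^{-d},\qquad|i-j|\lesssim2^{\|z_i-z_j\|_1}.$$
Put $y_j=\Xi(hz_j)$. For $0\le i<N$, the intermediate value theorem gives a point $x_i$ on the image of the edge $[hz_i,hz_{i+1}]$ with
$$c(x_i,y_{i+1})-c(x_i,y_i)=\epsilon .$$
Give each $x_i$ mass $1/(3N)$, and add source atoms of mass $1/3$ at $y_0$ and at $y_N$. This defines $\boldsymbol\mu$. Set $\boldsymbol g^\star=0$ and $\boldsymbol\nu=\boldsymbol\nu_{\boldsymbol g^\star}$.

Put $d_{ij}=(c(x_i,y_j)-c(x_i,y_i))/\epsilon$, so that $d_{ii}=0$ and $d_{i,i+1}=1$. Of the two endpoints of its edge, $x_i$ is closer to $y_i$. Hence $c(x_i,y_i)\le(3h/4)^p\le3A\epsilon/4$. Every other $z_j$ has distance at least $\max(1,\|z_j-z_i\|/2)$ from the edge $[z_i,z_{i+1}]$. It follows that
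$$\pi_{x_i}(j)\le e^{-d_{ij}},\qquad d_{ij}\ge A\|z_j-z_i\|/8\qquad(j\ne i,i+1).$$

Let $\boldsymbol\iota$ be the vector $\iota_j=j$. The function $j\mapsto d_{ij}-(j-i)$ vanishes at $j=i$ and $j=i+1$. Therefore
$$\operatorname{Var}_i(C_{i\cdot}/\epsilon-\boldsymbol\iota)\le\sum_{j\ne i,i+1}e^{-d_{ij}}(d_{ij}+|j-i|)^2\lesssim\sum_{z\in\mathbb Z^d\setminus\{0\}}4^{\|z\|_1}e^{-A\|z\|/16},$$
which tends to $0$ as $A\to\infty$. The same estimate holds for the two added atoms, because $c(y_0,y_j)/\epsilon\ge A\|z_j-z_0\|$, and likewise at $y_N$. We can thus fix $A$ so that the following hold with strict inequalities:

1. $\sum_i\mu_i\operatorname{Var}_i(C_{i\cdot}/\epsilon-\boldsymbol\iota)<18^{-2}$, where the sum includes the added atoms;
2. $\mu_i\,\pi_{x_i}(i)\,\pi_{x_i}(i+1)>1/(75N)$ for $0\le i<N$;
3. $\nu_0>1/4$ and $\nu_N>1/4$.

For the second property, note that the two probabilities tend to $e/(1+e)$ and $1/(1+e)$, both of which exceed $1/5$. With $A$ fixed, $N\gtrsim\epsilon^{-d/p}$.

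**The flow.** Let $\boldsymbol b=\boldsymbol e_N/\nu_N-\boldsymbol e_0/\nu_0$. This vector has $\boldsymbol\nu$-mean zero, and $\|\boldsymbol b\|_{\boldsymbol\nu}\le\|\boldsymbol b\|_2\le4\sqrt2$. Let $\boldsymbol v=(I-P)^{-1}\boldsymbol b$, so that
$$\mathcal E(\boldsymbol v,\boldsymbol w')=w'_N-w'_0\quad\text{for all }\boldsymbol w'.$$
In particular, $\mathcal E(\boldsymbol v,\boldsymbol\iota)=N$. By property 2 and the Cauchy–Schwarz inequality,
$$\mathcal E(\boldsymbol v,\boldsymbol v)\ge\frac1{75N}\sum_{i<N}(v_{i+1}-v_i)^2\ge\frac{(v_N-v_0)^2}{75N^2}=\frac{\mathcal E(\boldsymbol v,\boldsymbol v)^2}{75N^2}.$$
So $\mathcal E(\boldsymbol v,\boldsymbol v)\le75N^2$. Property 1 and Cauchy–Schwarz now give
$$D(\boldsymbol v)\ge\epsilon\Big(\mathcal E(\boldsymbol v,\boldsymbol\iota)-\tfrac1{18}\sqrt{\mathcal E(\boldsymbol v,\boldsymbol v)}\Big)\ge\frac{\epsilon N}2 .$$
The corresponding change of the marginal is $\boldsymbol\sigma=\boldsymbol e_N-\boldsymbol e_0$. This proves that Theorem 3 is sharp.

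**The prediction.** For $0\le\lambda<1$, we have
$$0\le\frac1{1-\lambda^k}-\frac1{k(1-\lambda)}\le1,$$
since $k\lambda^k\le\sum_{l<k}\lambda^l\le k$. By the spectral theorem,
$$\boldsymbol w:=(I-P^k)^{-1}\boldsymbol b=\boldsymbol v/k+\boldsymbol w',\qquad\|\boldsymbol w'\|_{\boldsymbol\nu}\le\|\boldsymbol b\|_{\boldsymbol\nu}.$$
As $|D(\boldsymbol w')|\le M\|\boldsymbol w'\|_{\boldsymbol\nu}$, we get $D(\boldsymbol w)\ge\epsilon N/(2k)-O(1)$.

Let $\boldsymbol g_t$ be $\boldsymbol g^\star+t\epsilon\boldsymbol w$, shifted to have zero sum. Modulo constants, $\boldsymbol g_t-\tau_k\boldsymbol g_t=t\epsilon\boldsymbol b+o(t)$, and the left side has zero sum. Therefore
$$\sqrt{\mathrm L_2(\boldsymbol g_t,\tau_k\boldsymbol g_t)}\le4\sqrt2\,t\epsilon+o(t),$$
while the cost error is $tD(\boldsymbol w)+o(t)$. Letting $t\downarrow0$ gives $\mathcal C(\epsilon,k)\ge c_1\epsilon^{1-d/p}/k-O(1)$ for some $c_1\gtrsim1$. Combined with $\mathcal C(\epsilon,k)\gtrsim1$, this proves the theorem. ∎

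**Remark B.5.** The last two parts of the proof use only properties 1–3, which are stable under small perturbations. One may therefore move the points to a sufficiently fine grid, give the remaining grid points very small $\boldsymbol\mu$-mass and very negative values of $\boldsymbol g^\star$, and extend $\boldsymbol\iota$ by zero. The same argument applies to the one-atom example, with $\boldsymbol b$ supported on its two target points and $\boldsymbol w=(I-P^k)^{-1}\boldsymbol b$. The lower bounds thus hold for strictly positive images.

## C. A Long Path without Shortcuts

**Lemma C.1.** *For every $q\ge1$, there is a self-avoiding nearest-neighbor path $z_0,\dots,z_N$ in $\mathbb Z^d$ with $N\ge2^q$, contained in a cube of side $O(2^{q/d})$, such that $|i-j|\lesssim2^{\|z_i-z_j\|_1}$ for all $i,j$.*

*Proof.* We build paths that run from $0$ to a point $s\in\mathbb Z_{\ge0}^d$ inside the box $[0,s]$. Each is *extended* by the incoming ray $-\mathbb Ne_1$ and the outgoing ray $s+\mathbb Ne_1$. Stage $0$ is the trivial path with $s=0$.

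At stage $q\ge1$, let $a\in\{1,\dots,d\}$ be congruent to $q$ modulo $d$, and put $b=(s_a+2q)e_a$. The new extended path has three parts.

- The *head* is the old extended path, stopped at $s+qe_1$.
- The *tail* is the old extended path translated by $b$, started at $b-qe_1$.
- The *middle* joins these two points. If $a=1$, it is a coordinatewise monotone path in the hyperplane $z_1=s_1+q$. If $a\ne1$, it takes $q$ steps in direction $e_a$, follows a coordinatewise monotone path in the hyperplane $z_a=s_a+q$, and takes $q$ more steps in direction $e_a$.

In both cases the middle is coordinatewise monotone. The new finite path is the portion from $-qe_1$ to $b+s+qe_1$, translated to start at $0$. It lies in its box, whose side vector is $s+(s_a+2q)e_a+2qe_1$.

Call the last $q$ steps of the head and the first $q$ steps of the tail the *stubs*. Consider two points of the new extended path at $\ell^1$ distance $\rho<q$ that are not both in the head and not both in the tail. We claim that they lie on a coordinatewise monotone subpath, so that their indices differ by exactly $\rho$.

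If $a=1$, the head without its stub lies in $\{z_1\le s_1\}$, while the middle and the tail lie in $\{z_1\ge s_1+q\}$. The situation for the tail is symmetric. Both points therefore lie on the subpath formed by the two stubs and the middle, which is monotone.

If $a\ne1$, the claim is clear when both points are in the middle. Suppose one is in the head, which lies in $\{z_a\le s_a\}$. The other then has $z_a<s_a+q$, so it is on the first straight segment of the middle, where $z_1=s_1+q$. This forces the first point to have $z_1>s_1$, so it is on the stub. The stub and that segment form a monotone subpath. The case of the tail is symmetric, and the claim follows.

Taking $\rho=0$ shows inductively that all the paths are self-avoiding. During any $d$ consecutive stages, each side of the box is doubled and increased by $O(q)$. So the sides at stage $q$ are $O(2^{q/d})$. The length $N_q$ is at least $2^q$ by construction, and it is $O(2^q)$ because the path is self-avoiding in its box.

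Finally, let $m_q(\rho)$ be the largest index difference between points at $\ell^1$ distance at most $\rho$ on the extended path of stage $q$. The rays lead straight away from the box, so $m_q(\rho)\le N_q+\rho$. For $q>\rho$, the claim gives $m_q(\rho)\le\max(m_{q-1}(\rho),\rho)$. Hence $m_q(\rho)\le N_\rho+\rho\lesssim2^\rho$ for every $q$. ∎
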